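\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\nz}{nz}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Ric}{Ric}

\title{The Curse of Dimensionality Survives Spectral Normalization:\\ Near-Exponential Capacity at Polylogarithmic Depth and the Role of Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network whose weight matrices have spectral norm at most one is $1$-Lipschitz. Such networks therefore shatter at most $\exp(O(D))$ points of the unit ball of $\R^D$ with constant margin, whatever their width. Previous lower bounds were polynomial in $D$. We show that the Lipschitz bound is essentially attained, at very small depth. For every $\varepsilon>0$ and all large $D$, there are $\exp(D^{1-\varepsilon})$ unit vectors on which every labelling by $\pm1/16$ is computed exactly by a spectrally normalized ReLU network of depth $(\log D)^{O_\varepsilon(1)}$. The distribution-free sample complexity is thus $\exp(D^{1-o(1)})$ as soon as the depth exceeds every power of $\log D$. The proof constructs error-correcting codes of nearly linear length whose minimum distance has a short certificate, and turns the certificate into a ReLU layer. The lower bound persists for the volume measure of a manifold with bounded curvature, bounded diameter and injectivity radius bounded below. By contrast, we show that a positive lower bound on Ricci curvature brings the sample complexity down to quasi-polynomial at the same depth.
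\end{abstract}

\section{Introduction}

Spectral normalization~\cite{miyato} is a standard way to control a neural network: if no layer expands distances, then the network is $1$-Lipschitz. One can then bound its generalization error by that of the class of all Lipschitz functions. Sarkar~\cite{sarkar} follows this route for data on a $d$-dimensional Riemannian manifold, estimating covering numbers from curvature, volume and injectivity radius. Estimates of this kind decay like $n^{-1/d}$, so they become informative only when the sample size is exponential in the dimension.

It is natural to blame the passage to the Lipschitz class. A network of moderate depth alternates linear contractions with coordinatewise nonlinearities, and looks far more rigid than an arbitrary Lipschitz function. Yet for unrestricted width in $\R^D$, the known bounds on its capacity range from a polynomial in $D$ to $\exp(O(D))$. We therefore ask: \emph{\textbf{do spectrally normalized networks of moderate depth escape the curse of dimensionality, and does the answer depend on the geometry of the data?}}

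In general they do not escape it. Let $\fat(D,L,\gamma)$ be the largest number of points of the unit ball of $\R^D$ that such networks with $L$ hidden layers shatter with margin $\gamma$. Our main result is that, for every $\varepsilon>0$ and all large $D$,
\[
\exp\big(D^{1-\varepsilon}\big)\;\le\;\fat\big(D,L,\tfrac1{16}\big)\;\le\;17^{D}
\qquad\text{whenever } L\ge(\log D)^{C(\varepsilon)} .
\]
The upper bound is elementary and holds for all $1$-Lipschitz functions.

The paper establishes the following:
\begin{itemize}
\item The lower bound above (Theorem~\ref{thm:main}). It determines the exponent of $D$ in the logarithm of the distribution-free sample complexity at every depth $(\log D)^{\omega(1)}$. With one hidden layer this exponent is at most $1/2$ (Proposition~\ref{prop:shallow}).
\item Binary codes of nearly linear length whose distance has a certificate of polylogarithmic mass (Theorem~\ref{thm:code}), and a conversion of such certificates into networks (Theorem~\ref{thm:transfer}).
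\item A separation by curvature. Two-sided curvature bounds allow near-exponential sample complexity (Theorem~\ref{thm:bounded}), while positive Ricci curvature rules it out (Theorem~\ref{thm:positive}). Both behaviours occur for uniformly equivalent metrics on one sphere.
\end{itemize}

\section{Related Work}

Norm-based generalization bounds for ReLU networks use more than the spectral norms. Bartlett, Foster and Telgarsky~\cite{bft} also need $(2,1)$-norms. Golowich, Rakhlin and Shamir~\cite{grs} and, recently, Shamir~\cite{shamir} need Frobenius norms. These quantities are unbounded for spectrally normalized networks of unrestricted width.

The closest lower bound is due to Vardi, Shamir and Srebro~\cite{vss}. They show that one ReLU layer of width $w$ and bounded spectral norm shatters $\Omega(w)$ points with constant margin, provided that the input dimension is a large enough polynomial in $w$. Daniely and Granot~\cite{dg} shatter $\widetilde\Omega(D^2)$ points of norm at most $\sqrt D$. Both bounds are polynomial in the input dimension, and so leave room for a width-free guarantee that is polynomial in $D$ and $L$. In our construction the input dimension is only $(\log w)^{1+\varepsilon}$, while the number of shattered points is still a power of $w$. Bubeck and Sellke~\cite{bs} use isoperimetry to limit smooth interpolation in terms of the number of parameters, which we do not restrict.

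On the side of approximation, Anil, Lucas and Grosse~\cite{anil} asked whether spectrally constrained GroupSort networks are dense in the $1$-Lipschitz functions. Goujon~\cite{goujon} and Murari, Furuya and Sch\"onlieb~\cite{murari} recently proved density, which holds even for ReLU. Depth requirements are studied in~\cite{depth}. Density implies that any separated set is shattered at some depth. Our result cannot follow from a statement about all separated sets, because Theorem~\ref{thm:positive} shows that it fails for random points on the sphere.

Our codes are assembled from known components: tensor products of Reed--Solomon codes, concatenation~\cite{forney}, and the multiplicity codes of Kopparty, Saraf and Yekhanin~\cite{ksy}. Recovering a polynomial from derivatives along a line goes back at least to Woodruff and Yekhanin~\cite{wy}. Our certificates are nonnegative decompositions of a slack matrix in the spirit of Yannakakis~\cite{yannakakis}, and their terms are blocky matrices in the sense of Hambardzumyan, Hatami and Hatami~\cite{hhh}. The upper bound under positive curvature uses the heat kernel comparison of B\'erard, Besson and Gallot~\cite{bbg,berard} and the classical fact that contractions of the real line decrease Dirichlet forms.

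\vspace{0.5em}
\noindent\textbf{Summary:} To our knowledge, the literature leaves the capacity of spectrally normalized ReLU networks of moderate depth anywhere between polynomial and exponential in the dimension. We place it at the exponential end.

\section{Methodology}

\subsection{Problem Setup}

Logarithms are to base two. The letters $c,C$ denote positive absolute constants that may change from one occurrence to the next.

\begin{itemize}
\item A \emph{network of depth $L$} is a map $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$. Each $A_j$ is an affine map between Euclidean spaces whose linear part has spectral norm at most one, and $\sigma$ applies $t\mapsto t_+=\max(t,0)$ to every coordinate. Widths and biases are arbitrary.
\item $\mathcal F_L$ is the class of networks $f:\R^D\to\R$ of depth at most $L$ with $|f(0)|\le2$. The last condition only limits the output bias.
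\item Points $x_1,\dots,x_m$ are \emph{shattered with margin $\gamma$} if there are thresholds $s_i$ such that, for each $y\in\{\pm1\}^m$, some $f\in\mathcal F_L$ has $y_i(f(x_i)-s_i)\ge\gamma$ for all $i$. The largest such $m$ in the unit ball is $\fat(D,L,\gamma)$.
\item For a closed connected Riemannian manifold $(\mathcal M,g)$ with normalized volume $\mu$, and a $1$-Lipschitz map $\iota$ from $\mathcal M$ to the unit ball of $\R^D$,
\[
\Rad_n(\mathcal F_L;\mathcal M,g)=\E\sup_{f\in\mathcal F_L}\frac1n\sum_{i=1}^n\xi_i\,f(\iota(X_i)),
\]
where the points $X_i\sim\mu$ and the uniform signs $\xi_i$ are independent.
\end{itemize}

\subsection{Codes with Certified Distance}

Let $V$ be a finite vector space over $\F_2$. Write $\nz(v)=1$ if $v\ne0$ and $\nz(0)=0$. The \emph{mass} of a function $\varphi:V\to[0,\infty)$ is
\[
\|\varphi\|_+=\min\Big\{\sum_jw_j\;:\;\varphi=\sum_jw_j\one_{A_j},\ \ w_j\ge0,\ \ A_j\subseteq V\text{ affine subspaces}\Big\}.
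\]
A \emph{code} of length $N$ on $V$ is a list of linear maps $T_1,\dots,T_N:V\to W$. Its dimension is $\dim V$, and it is \emph{binary} if $W=\F_2$. Its weight function is $\omega(v)=\frac1N\sum_a\nz(T_av)$. We call the code \emph{$(\theta,M)$-certified} if, for some $\theta'\in[\theta,1]$,
\[
\omega-\theta'\nz\ge0\qquad\text{and}\qquad\|\omega-\theta'\nz\|_+\le M .
\]
The first condition says that the relative distance is at least $\theta'$. The second says that this inequality has a proof of small total weight.

\begin{theorem}[Certified Codes of Nearly Linear Length]\label{thm:code}
For all integers $B,r$ with $C\le r\le2\log B$, there is a binary code of dimension $B$ and length at most $B^{1+C/\log r}$ that is $\big(\frac18,(\log B)^{Cr}\big)$-certified.
\end{theorem}

The next theorem converts mass into depth. The number of codewords does not enter the depth bound.

\begin{theorem}[From Certificates to Networks]\label{thm:transfer}
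Let $T_1,\dots,T_D$ be a $(\theta,M)$-certified binary code on $V$, with $\theta>0$ and $M\ge1$. Put $x(v)=D^{-1/2}\big((-1)^{T_av}\big)_{a\le D}$. For every $y:V\to\{\pm1\}$ there is a network $f$ of depth at most $C(M/\theta)^2\log(2D)$ and width at most $|V|^2$ such that
\[
f(x(v))=\sqrt{\theta/32}\;y(v)\qquad\text{for all }v\in V .
\]
\end{theorem}

\subsection{Distribution-Free Capacity}

\begin{theorem}[Near-Exponential Capacity]\label{thm:main}
For all integers $D,r$ with $C\le r\le\log D$, there is a set $\mathcal X$ of unit vectors in $\R^D$ with
\[
\log|\mathcal X|\ge D^{\,1-C/\log r}
\]
such that every map $\mathcal X\to\{\pm\frac1{16}\}$ is the restriction of a network of depth at most $(\log D)^{Cr}$ and width at most $|\mathcal X|^2$.
\end{theorem}

\begin{corollary}[Sample Complexity]\label{cor:sample}
Fix $0<\gamma\le\frac1{16}$. For all $D$ and $L$ we have $\fat(D,L,\gamma)\le(1+1/\gamma)^D$. As $D\to\infty$:
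\begin{enumerate}
\item for fixed $0<\varepsilon<1$ and $L\ge(\log D)^{2^{C/\varepsilon}}$, eventually $\fat(D,L,\gamma)\ge\exp(D^{1-\varepsilon})$;
\item if $\log L/\log\log D\to\infty$, then $\fat(D,L,\gamma)=\exp(D^{1-o(1)})$;
\item if $L\ge D$, then eventually $\fat(D,L,\gamma)\ge\exp(D^{1-C/\log\log D})$.
\end{enumerate}
In each case, every learning algorithm needs at least half of the stated number of examples to guarantee expected classification error below $1/4$ on all distributions on the unit ball that $\mathcal F_L$ separates with margin $\gamma$.
\end{corollary}

Depth is necessary for this behaviour.

\begin{proposition}[One Hidden Layer]\label{prop:shallow}
For $0<\gamma\le1$, we have $\log\fat(D,1,\gamma)\le C\gamma^{-1}\sqrt D\,\log(2D)$.
\end{proposition}

\subsection{Curvature and Rademacher Complexity}

The networks in Theorem~\ref{thm:main} are $1$-Lipschitz, so the lower bound survives perturbations of $\mathcal X$ of small constant size. This lets us transfer it to a volume measure. Let $g_0$ be the round metric of the unit sphere $\mathbb S^{D-1}$.

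\begin{theorem}[Bounded Geometry Does Not Help]\label{thm:bounded}
Let $D,r,\mathcal X$ be as in Theorem~\ref{thm:main}. There is a smooth metric $g$ on $\mathbb S^{D-1}$, conformal to $g_0$, with
\[
g_0\le g\le Cg_0,\qquad|\sec_g|\le C,\qquad\mathrm{inj}(g)\ge c,
\]
such that, with $\iota$ the inclusion into $\R^D$,
\[
\Rad_n(\mathcal F_L;\mathbb S^{D-1},g)\ge\tfrac1{128}\qquad\text{for all }L\ge(\log D)^{Cr}\text{ and }n\le|\mathcal X|/2 .
\]
\end{theorem}

The following companion bound shows that the sign of the curvature matters.

\begin{theorem}[Positive Curvature Does]\label{thm:positive}
Let $(\mathcal M,g)$ have dimension $d\ge2$ and $\Ric\ge\kappa(d-1)g$, where $0<\kappa\le1$. For every $D$, every $\iota$ as above, every $L\ge1$ and every $0<\varepsilon<1$,
\[
\Rad_n(\mathcal F_L;\mathcal M,g)\le\varepsilon\qquad\text{whenever}\qquad n\ge d^{\,C\log(2L/\varepsilon)/(\kappa\varepsilon^2)} .
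\]
\end{theorem}

\subsection{Discussion}

Take the depth to be a large fixed power of $\log D$. On the round sphere, $D^{O(\log\log D)}$ samples make the Rademacher complexity smaller than any given constant. After a bounded conformal change, with curvature and injectivity radius still controlled, $\exp(D^{0.99})$ samples do not. The two metrics have the same covering numbers up to a constant change of scale, so estimates of the kind used in~\cite{sarkar} cannot detect this difference.

The mechanism behind the lower bound is as follows. Points at the vertices of a regular simplex can be labelled arbitrarily by one layer, so it suffices to move the codewords to a simplex of constant size. A simplex of size $D^{-O(1)}$ is easy to reach. From it the network computes auxiliary features, one family for each subspace in the certificate. With these features, a ReLU layer converts an amount of order $\eta$ of the input Gram matrix into simplex, while using up only an amount of order $\eta^2$ of the features. Many such layers double the Gram matrix of the simplex, and $O(\log D)$ doublings finish the job. Complete proofs are in the appendix.

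\section{Future Work}

\begin{itemize}
\item \textbf{The exact exponential rate.} We do not know whether $\fat(D,L,\gamma)\ge\exp(cD)$ for a constant $\gamma$ and polynomial $L$. By Theorem~\ref{thm:transfer}, codes of constant rate and distance with certificates of polynomial mass would suffice.
\item \textbf{Bounded depth.} For each fixed $L\ge2$, it remains open whether $\log\fat(D,L,\gamma)$ is at most $D^{1-c(L)}$ for large $D$.
\item \textbf{Constants.} Our statements are asymptotic. The power of $\log D$ in the depth is exponential in $1/\varepsilon$, and we make no claim about practical dimensions.
\end{itemize}

\section{Conclusion}

In the worst case, replacing spectrally normalized networks by all Lipschitz functions gives the right exponent of the dimension, at any depth beyond polylogarithmic. A substantially better guarantee must therefore use something other than spectral norms, depth and input dimension. Two-sided curvature bounds do not supply it, but a positive lower bound on Ricci curvature does.

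\appendix
\section*{Appendix: Proofs of Theoretical Results}

\subsection*{Proof of Theorem~\ref{thm:code} (Certified Codes of Nearly Linear Length)}

\emph{Step 1: Rules for the mass.}
The mass is subadditive and positively homogeneous. Intersections and linear preimages of affine subspaces are affine or empty, and points are affine subspaces. Hence, for linear $T$,
\[
\|\varphi\psi\|_+\le\|\varphi\|_+\|\psi\|_+,\qquad\|\varphi\circ T\|_+\le\|\varphi\|_+,\qquad\|\varphi\|_+\le\sum_v\varphi(v).
\]
In particular, restricting a code to a subspace of $V$ preserves its certificate.

We have $\|1-\nz\|_+\le1$. Also $\|\nz\|_+\le2$, because $\nz(v)=2\Pr_\pi[\pi(v)=1]$ for a uniformly random linear functional $\pi$. Suppose that $\varphi:V\to[0,1]$ depends only on the pattern $(\nz(S_1v),\dots,\nz(S_Rv))$, where the $S_i$ are linear. The indicator of a pattern with $j$ ones has mass at most $2^j$. Summing over the patterns that occur gives
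\begin{equation}\label{eq:pattern}
\|\varphi\|_+\le3^R .
\end{equation}

Let $(T_a:V\to W)$ and $(S_b:W\to W')$ be codes with weight functions $\omega_1,\omega_2$. Their concatenation $(S_bT_a)$ has a weight function $\omega$ satisfying
\[
\omega-\theta_1\theta_2\nz=\E_a\big[(\omega_2-\theta_2\nz)\circ T_a\big]+\theta_2(\omega_1-\theta_1\nz).
\]
So under concatenation lengths multiply, certified distances multiply, and \emph{masses add}.

\medskip
\emph{Step 2: Polynomials over a large field.}
Let $\F$ be a field of characteristic two with $Q>r$ elements. Consider the polynomials over $\F$ in $k$ variables, of degree less than $r$ in each. We claim that their evaluation at all points of $\F^k$ is a code that is
\begin{equation}\label{eq:tensor}
\big((1-r/Q)^k,\ 4krQ^r\big)\text{-certified}.
\end{equation}
Substituting the variables one at a time expresses this code as a $k$-fold concatenation. So it suffices to treat one variable, with coefficients in a finite $\F$-vector space $U$. Write $v(X)=\sum_{i<r}v_iX^i$ with $v_i\in U$, and put $\omega(v)=\E_{a\in\F}\nz(v(a))$ and $\theta=1-r/Q$.

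For a scalar polynomial $p=\sum_{i<r}p_iX^i$, let $\varphi_i(p)=\E_a\nz(p(a))-\theta\nz(p_i)$. A nonzero $p$ has fewer than $r$ roots. Hence $0\le\varphi_i\le1$, and $\|\varphi_i\|_+\le Q^r$. Apply a uniformly random $\F$-linear functional $\pi:U\to\F$ to the coefficients of $v$. Since $\E_\pi\nz(\pi z)=(1-1/Q)\nz(z)$ for $z\in U$,
\[
\E_\pi\varphi_i(\pi v)=(1-1/Q)\big(\omega(v)-\theta\nz(v_i)\big).
\]
Let $e_i(v)=\nz(v_i)\prod_{j<i}(1-\nz(v_j))$. These functions have mass at most $2$ and sum to $\nz(v)$. Therefore
\[
\omega(v)-\theta\nz(v)=(1-1/Q)^{-1}\sum_{i<r}e_i(v)\,\E_\pi\varphi_i(\pi v).
\]
This is nonnegative with mass at most $4rQ^r$, which proves~\eqref{eq:tensor}.

We record a special case. Take $r=2$ and $4k\le Q<8k$, and concatenate with the list of all $\F_2$-linear functionals on $\F$, which is $(\frac12,0)$-certified. Every space of dimension at most $2^k$ then has a binary code with
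\begin{equation}\label{eq:base}
\text{length at most }(8k)^{k+1}\text{ that is }\big(\tfrac14,Ck^3\big)\text{-certified}.
\end{equation}

\medskip
\emph{Step 3: Moving to a small field.}
For~\eqref{eq:tensor} to give constant distance, $Q$ must be at least of order $kr$, which makes the code too long. We now evaluate over a field whose size does not depend on $k$, and record derivatives to compensate.

Let $r\ge2$, $k\ge1$ and $0<\delta\le\frac12$. Let $q$ be the power of two in $[4r/\delta,8r/\delta)$, so that $q\ge16$. We construct a code of dimension at least $r^k$ and length $q^k$, with symbols of at most $8^k\log q$ bits, that is $(1-\delta,M)$-certified with
\begin{equation}\label{eq:outer}
\log M\le Cq\big(1+\log\log(2k)\big)^4+Cr\log(kq).
\end{equation}

Let $K_0\subset K_1\subset\cdots$ be fields with $|K_j|=q^{2^j}$. Let $u\ge0$ be least with $|K_u|\ge kq$. Then $|K_u|\le(kq)^2$ and $u\le1+\log\log(2k)$. Let $V$ be the space of polynomials over $K_0$ in $k$ variables, of degree less than $r$ in each. Their total degree is less than $kr$.

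The Hasse derivatives of $p\in V$ are defined by $p(a+Y)=\sum_{\mathbf i}p^{(\mathbf i)}(a)Y^{\mathbf i}$. Let $J_sp(a)=(p^{(\mathbf i)}(a))_{|\mathbf i|<s}$. This is linear in $p$, and it is zero exactly when $p$ vanishes to order at least $s$ at $a$. We use two standard facts~\cite[Section~2]{dkss}. If $p$ vanishes to order at least $s$ at a point, then $p^{(\mathbf i)}$ vanishes there to order at least $s-|\mathbf i|$. Restriction to a parametrized line does not decrease the order of vanishing.

Define
\[
s_u=1,\qquad s_{j-1}=s_j-1+\lceil k/j^2\rceil,\qquad\omega_j(p)=\E_{a\in K_j^k}\nz\big(J_{s_j}p(a)\big).
\]
Our code is $p\mapsto(J_{s_0}p(a))_{a\in K_0^k}$, with weight function $\omega_0$. Since $s_0-1\le\sum_jk/j^2\le2k$, a symbol consists of at most $\binom{3k}{k}\le8^k$ elements of $K_0$. The larger fields appear only in the certificate.

Fix $1\le j\le u$. Choose $\alpha\in K_j\setminus K_{j-1}$ and a set $\Lambda\subseteq K_{j-1}$ of size $qj^4$. This is possible because $|K_{j-1}|\ge q\cdot16^{j-1}\ge qj^4$. For $a,b\in K_{j-1}^k$ put
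\[
\psi_{a,b}(p)=\E_{\lambda\in\Lambda}\nz\big(J_{s_{j-1}}p(a+\lambda b)\big)-\theta_j\nz\big(J_{s_j}p(a+\alpha b)\big),\qquad\theta_j=1-\frac{\delta}{4j^2}.
\]
We claim that $\psi_{a,b}\ge0$. Suppose that $J_{s_j}p(a+\alpha b)\ne0$. Then for some $|\mathbf i|\le s_j-1$, the univariate polynomial $p^{(\mathbf i)}(a+Xb)$ is nonzero. Its degree is less than $kr$. At every $\lambda$ with $J_{s_{j-1}}p(a+\lambda b)=0$, it vanishes to order at least $s_{j-1}-s_j+1\ge k/j^2$. So there are at most $rj^2$ such $\lambda$. They form a fraction at most $r/(qj^2)\le\delta/(4j^2)$ of $\Lambda$, which proves the claim.

By~\eqref{eq:pattern}, $\|\psi_{a,b}\|_+\le3^{qj^4+1}$. For independent uniform $a,b$, the point $a+\alpha b$ is uniform in $K_j^k$, and each $a+\lambda b$ is uniform in $K_{j-1}^k$. Averaging shows that $\omega_{j-1}-\theta_j\omega_j$ is nonnegative with mass at most $3^{qj^4+1}$.

Since $s_u=1$, statement~\eqref{eq:tensor} over $K_u$, restricted to $V$, applies to $\omega_u$. It shows that $\omega_u-\theta_*\nz$ is nonnegative with mass at most $4kr(kq)^{2r}$, for some $\theta_*\le1$ with $\theta_*\ge1-kr/|K_u|\ge1-\delta/4$. Now telescope:
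\[
\omega_0-\theta_1\cdots\theta_u\theta_*\nz=\sum_{j=1}^u\theta_1\cdots\theta_{j-1}(\omega_{j-1}-\theta_j\omega_j)+\theta_1\cdots\theta_u(\omega_u-\theta_*\nz).
\]
We have $\theta_1\cdots\theta_u\theta_*\ge1-\frac\delta4\big(1+\frac{\pi^2}6\big)\ge1-\delta$. The mass is at most $u3^{qu^4+1}+4kr(kq)^{2r}$, which gives~\eqref{eq:outer}.

\medskip
\emph{Step 4: Reducing the alphabet.}
Let $\ell=\log B$. The hypothesis $C\le r\le2\ell$ lets us assume that $\log r\ge8$ and that $\ell$ exceeds any given absolute constant. Put $I=\lceil\log\log\ell\rceil$ and $\ell_0=\ell$. For $1\le i\le I$ put
\[
\ell_i=\frac{2^{3-i}\ell}{\log r},\qquad k_i=\Big\lceil\frac{\ell_{i-1}}{\log r}\Big\rceil,\qquad\delta_i=\frac1{4i^2}.
\]
Then $4\ell_{i-1}/\log r\le\ell_i$ and $\ell/(\log\ell)^2\le\ell_i\le\ell$.

Let $\mathcal C_i$ be the code of Step 3 with parameters $r,k_i,\delta_i$. Its field size satisfies $q_i<32ri^2$, and its dimension is at least $2^{\ell_{i-1}}$. The logarithm of the number of bits in one of its symbols is at most
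\[
3k_i+\log\log q_i\le\tfrac34\ell_i+3+\log\log q_i\le\ell_i .
\]
After restricting to subspaces, we can therefore concatenate $\mathcal C_1,\dots,\mathcal C_I$, followed by the code~\eqref{eq:base} with $k=\lceil\ell_I\rceil$. The result is a binary code of dimension $B$. Its certified distance is at least $\frac14(1-\sum_i\delta_i)\ge\frac18$.

The logarithm of its length is at most
\[
\sum_{i=1}^I\Big[\ell_{i-1}\Big(1+\frac{5+2\log i}{\log r}\Big)+C\log\ell\Big]+C\ell_I\log\ell\;\le\;\ell+\frac{C\ell}{\log r}.
\]
Here we used the geometric decay of $\ell_1,\ell_2,\dots$ and the inequality $2^I\ge\log\ell$.

By~\eqref{eq:outer}, the logarithm of the mass of each $\mathcal C_i$ is at most $Cr(\log\log\ell)^6+Cr\log\ell\le Cr\log\ell$. The last code has mass at most $C\ell^3$. Masses add, so the total is at most $\ell^{Cr}$. \qed

\subsection*{Proof of Theorem~\ref{thm:transfer} (From Certificates to Networks)}

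\emph{Step 1: A calculus of quadratic forms.}
A \emph{configuration} is a map $h$ from $V$ to a Euclidean space. Its \emph{form} is $z\mapsto|\sum_vz_vh(v)|^2$, defined on the vectors $z\in\R^V$ with $\sum_vz_v=0$. In this proof, symmetric matrices indexed by $V$ are regarded as forms on that subspace, and both equality and the order $\preceq$ refer to it. Thus $\one\one^\top=0$. Every nonnegative form is the form of a configuration.

For nonnegative forms, write $\Gamma\Rightarrow_L\Gamma'$ if a network of depth $L$ maps a configuration with form $\Gamma$ to one with form $\Gamma'$. The following rules hold.
\begin{enumerate}
\item[(a)] If $h,h'$ have forms $\Gamma\succeq\Gamma'$, then an affine contraction maps $h$ to $h'$. Indeed, $\sum z_vh(v)\mapsto\sum z_vh'(v)$ is a well-defined linear contraction on the span of the differences $h(v)-h(v')$. Extend it by zero on the orthogonal complement and add a translation. So $\Rightarrow_L$ does not depend on the choice of configurations, and we may always enlarge its left side or shrink its right side.
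\item[(b)] Relations compose and depths add, since adjacent affine contractions merge.
\item[(c)] $\Gamma\Rightarrow_1\Gamma$, by translating into the positive orthant. So the depth may always be increased.
\item[(d)] Relations of the same depth may be added, using block-diagonal weights. They may be multiplied by nonnegative scalars, by rescaling the biases.
\item[(e)] For $t\in\R^V$ we have $tt^\top\Rightarrow_1t_+t_+^\top$, using one neuron.
\end{enumerate}
Let $G$ be the form of the input $x$. The identity matrix $I$ is the form of a regular simplex. By (a), the goal is to prove $G\Rightarrow_L\frac\theta{32}yy^\top$. We may increase $\theta$ to the value $\theta'$ in the certificate.

\medskip
\emph{Step 2: A simplex can be labelled arbitrarily.}
Let $s\in\{\pm1\}^V$ and $Y=\{v:s(v)=1\}$. Let $t$ have independent uniform signs on $Y$ and vanish elsewhere. Then $\E tt^\top\preceq I$, and
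\[
\E t_+t_+^\top\succeq(\E t_+)(\E t_+)^\top=\tfrac14\one_Y\one_Y^\top=\tfrac1{16}ss^\top .
\]
The expectations are finite sums, so (d) and (e) give
\begin{equation}\label{eq:readout}
I\Rightarrow_1\tfrac1{16}ss^\top\qquad\text{for every }s\in\{\pm1\}^V .
\end{equation}

\medskip
\emph{Step 3: A small simplex.}
For sign vectors $s,s'$, let $t=(s+s')/2$ and use the two neurons $t$ and $-t$. Their input form is $2tt^\top\preceq ss^\top+s's'^\top$. Their output form dominates $\frac12|t||t|^\top$. Here $|t|=(\one+ss')/2$, where $ss'$ is the pointwise product. Hence
\[
ss^\top+s's'^\top\Rightarrow_1\tfrac18(ss')(ss')^\top .
\]
Write $s_a(v)=(-1)^{T_av}$, so that $DG=\sum_as_as_a^\top$. The code is injective, so the $T_a$ span the dual of $V$. Every character $\chi$ of $V$ is therefore a product of some of the $s_a$. Multiply them along a binary tree of height $k=\lceil\log D\rceil$, filling unused leaves with $\one$. This gives $DG\Rightarrow_k8^{-k}\chi\chi^\top$. The average of $\chi\chi^\top$ over all characters is $I$, so
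\begin{equation}\label{eq:seed}
G\Rightarrow_k16^{-k}I .
\end{equation}

\medskip
\emph{Step 4: The certificate as a layer.}
Write $\varphi=\omega-\theta\nz=\sum_jw_j\one_{b_j+H_j}$, with linear subspaces $H_j$, weights $w_j>0$ and $\sum_jw_j\le M$. Since $\varphi(0)=0$, we have $b_j\notin H_j$. Define matrices
\[
P_j(v,v')=\one_{H_j}(v+v'),\qquad\Phi_j(v,v')=\one_{b_j+H_j}(v+v'),
\]
and let $P=\sum_jw_jP_j$ and $\Phi=\sum_jw_j\Phi_j$. We have $\Phi(v,v')=\varphi(v+v')$ and $\langle x(v),x(v')\rangle=1-2\omega(v+v')$. So, as forms,
\begin{equation}\label{eq:slack}
\Phi=\theta I-\tfrac12G .
\end{equation}
The matrix $P_j$ is the average of $\chi\chi^\top$ over the characters that are trivial on $H_j$. By~\eqref{eq:readout},
\begin{equation}\label{eq:aux}
I\Rightarrow_1\frac{P}{16M}.
\end{equation}

Let $0<\eta\le1$. For each coset $Z$ of $H_j$, consider the neuron $t_Z=\one_Z-\eta\one_{Z+b_j}$. The two cosets are disjoint, so $(t_Z)_+=\one_Z$. Summing over cosets,
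\[
\sum_Zt_Zt_Z^\top=(1+\eta^2)P_j-2\eta\Phi_j,\qquad\sum_Z(t_Z)_+(t_Z)_+^\top=P_j .
\]
The first sum lies between $0$ and $4P_j$, because $t_Zt_Z^\top\preceq2\one_Z\one_Z^\top+2\one_{Z+b_j}\one_{Z+b_j}^\top$. Thus $S=(1+\eta^2)P-2\eta\Phi$ satisfies $0\preceq S\preceq4P$ and $S\Rightarrow_1P$.

If $\lambda>0$ and $\Gamma\succeq4\lambda P$, split $\Gamma=(\Gamma-\lambda S)+\lambda S$ and carry the first summand along by (c). With~\eqref{eq:slack}, this gives
\begin{equation}\label{eq:step}
\Gamma\ \Rightarrow_1\ \Gamma+\lambda\big(2\eta\theta I-\eta G-\eta^2P\big).
\end{equation}

\medskip
\emph{Step 5: Doubling the simplex.}
Let $N=\lceil80M/\theta\rceil$ and $a>0$. Put $\eta=1/N$ and $\lambda=a/(\theta N)$. For $0\le i\le N^2$ let
\[
\Gamma_i=\Big(1-\frac i{N^2}\Big)\frac a\theta\,G+\Big(5-\frac i{N^2}\Big)\lambda P+\frac{2ai}{N^2}\,I .
\]
Since $5\lambda\le a/(16M)$, relation~\eqref{eq:aux} gives $\frac a\theta G+aI\Rightarrow_1\Gamma_0$. Each $\Gamma_i$ dominates $4\lambda P$, so~\eqref{eq:step} gives $\Gamma_i\Rightarrow_1\Gamma_{i+1}$ for $i<N^2$. Therefore
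\begin{equation}\label{eq:double}
\frac a\theta\,G+aI\ \Rightarrow_{N^2+1}\ 2aI .
\end{equation}

\medskip
\emph{Step 6: Assembly.}
Put $a_i=2^{i-4k}\theta/2$ for $0\le i\le4k$. By~\eqref{eq:seed}, $G\Rightarrow_k\frac12G+a_0I$. Apply~\eqref{eq:double} with $a=a_0,\dots,a_{4k-1}$ in turn. The total multiple of $G$ that this uses is $\sum_{i<4k}a_i/\theta\le\frac12$, and it produces $\frac\theta2I$. A last application of~\eqref{eq:readout} gives $\frac\theta{32}yy^\top$. The depth is
\[
k+4k(N^2+1)+1\le C(M/\theta)^2\log(2D).
\]

It remains to bound the width. The input and output forms of a hidden layer are the sum, over its neurons, of the pairs $(tt^\top,t_+t_+^\top)$. These pairs lie in a space of dimension $|V|(|V|-1)$. By Carath\'eodory's theorem for cones, at most that many of the neurons, rescaled by positive factors, give the same two forms. Rule (a) then reconnects consecutive layers. \qed

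\subsection*{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sample}}

\emph{Step 1: The shattered set.}
Let $C_1$ be the constant in the length bound of Theorem~\ref{thm:code}, and put $B=\lfloor D^{1/(1+C_1/\log r)}\rfloor$. When $r$ exceeds an absolute constant, $B\ge\sqrt D$, so $r\le2\log B$. Also
\[
B\ge\tfrac12D^{1-C_1/\log r}\ge D^{1-(C_1+1)/\log r}.
\]
Theorem~\ref{thm:code} gives a binary code of dimension $B$ and length at most $D$. Apply Theorem~\ref{thm:transfer} with $\theta=\frac18$, so that $\sqrt{\theta/32}=\frac1{16}$, and pad the vectors $x(v)$ with zeros. This proves Theorem~\ref{thm:main}. The networks are $1$-Lipschitz, so they satisfy $|f(0)|\le\frac{17}{16}\le2$.

\medskip
\emph{Step 2: The corollary.}
For two shattered points, the two labellings that disagree on them show that $|x_i-x_j|\ge2\gamma+|s_i-s_j|$. Comparing volumes of balls gives $\fat(D,L,\gamma)\le(1+1/\gamma)^D$.

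For item 1, take $r=\lceil2^{C/\varepsilon}\rceil$ in Theorem~\ref{thm:main}. For item 2, let $r\to\infty$ slowly enough. For item 3, take $r=\lfloor c\log D/\log\log D\rfloor$.

Finally, draw inputs uniformly from $\mathcal X$ and choose the labelling uniformly at random. After at most $|\mathcal X|/2$ examples, at least half of the labels are still independent uniform signs. The expected error of any algorithm is then at least $1/4$. \qed

\subsection*{Proof of Proposition~\ref{prop:shallow} (One Hidden Layer)}

Let $x_1,\dots,x_m$ be shattered with margin $\gamma$, and let $\Sigma=\frac1m\sum_ix_ix_i^\top$, with pseudoinverse $\Sigma^\dagger$. The average of $x_i^\top\Sigma^\dagger x_i$ is at most $D$. Keep the points where it is at most $2D$. There are at least $m/2$ of them.

On the unit ball, any $f\in\mathcal F_1$ has the form $a_0+\sum_{j\ge1}a_j(\langle w_j,x\rangle+b_j)_+$, with $\sum_{j\ge1}a_j^2\le1$ and $\sum_jw_jw_j^\top\preceq I$. At the kept points,
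\[
|\langle w_j,x_i\rangle|\le R_j:=\sqrt{2D\,w_j^\top\Sigma w_j},\qquad\text{and}\qquad\sum_jR_j^2\le2D .
\]
By Jackson's theorem, a $1$-Lipschitz function on $[-R,R]$ is uniformly within $CR/K$ of a polynomial of degree at most $K$. By the Cauchy--Schwarz inequality, $f$ is within $C\sqrt D/K$ of a polynomial of degree at most $K$ at all kept points. This error is less than $\gamma$ for some $K\le C\sqrt D/\gamma$.

Polynomials of degree at most $K$ therefore realize every sign pattern around the thresholds on the kept points. A vector space of functions with this property has dimension at least the number of points. Hence $m/2\le(D+1)^K$. \qed

\subsection*{Proof of Theorem~\ref{thm:bounded} (Bounded Geometry Does Not Help)}

\emph{Step 1: The metric.}
Let $m=|\mathcal X|$, $d=D-1$ and $\rho=\frac1{64}$. The points of $\mathcal X$ are at least $\frac18$ apart, so the round caps of radius $\rho$ about them are disjoint. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\rho/2]$ and $0$ on $[\rho,\infty)$. Set
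\[
u(x)=\ln(2\pi/\rho)\,\chi\big(\mathrm{dist}_{g_0}(x,\mathcal X)\big),\qquad g=e^{2u}g_0 .
\]
At distance $s$ from a point, the Hessian of the round distance has eigenvalues $0$ and $\cot s$. So $u$, $|\nabla u|$ and $\|\nabla^2u\|_{\mathrm{op}}$ are bounded by absolute constants. For $g_0$-orthonormal $X,Y$,
\[
\sec_g(X,Y)=e^{-2u}\big(1-\nabla^2u(X,X)-\nabla^2u(Y,Y)+(Xu)^2+(Yu)^2-|\nabla u|^2\big),
\]
and hence $|\sec_g|\le C$.

A $g$-geodesic has geodesic curvature at most $|\nabla u|$ in the round sphere, and so has bounded curvature as a curve in $\R^D$. Its tangent must turn by at least $\pi/2$ before the curve returns to its starting point. Thus geodesic loops have length at least $c$. Together with the curvature bound, Klingenberg's lemma gives $\mathrm{inj}(g)\ge c$.

\medskip
\emph{Step 2: The volume measure.}
Measure volumes in units of the round volume of the sphere. By the Bishop--Gromov inequality, a cap of radius $\rho/2$ has round volume at least $(\rho/2\pi)^d$. So our $m$ caps, which are isometric to each other, each have $g$-volume at least $1$. Their complement has $g$-volume at most $1$. Each cap therefore has the same probability $p\in[\frac1{m+1},\frac1m]$.

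\medskip
\emph{Step 3: Fitting the signs.}
Call a sample point \emph{isolated} if it lies in a cap that contains no other sample point. For $n\le m/2$, this has probability at least $mp(1-np)\ge\frac14$. Label the centre of the cap of each isolated $X_i$ by $\xi_i$, and label all other centres by $+1$. Let $f$ be the network that Theorem~\ref{thm:main} assigns to this labelling.

At isolated points, $\xi_if(X_i)\ge\frac1{16}-\rho\ge\frac1{32}$. Given the sample, $f$ is independent of the remaining signs, so their terms have mean zero. Thus $\Rad_n\ge\frac1{128}$. \qed

\subsection*{Proof of Theorem~\ref{thm:positive} (Positive Curvature Does)}

Write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\langle t,t'\rangle_n=\frac1n\sum_it_it_i'$ on $\R^n$. Inside $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, a function stands for its values on the sample. Let $\mu_n$ be the empirical measure. The parameters $K\ge1$ and $\tau>0$ are chosen at the end.

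\medskip
\emph{Step 1: Low frequencies.}
Let $U$ be the span of the Laplace eigenfunctions with eigenvalue at most $\lambda=\kappa Kd$. Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $U$, and put $S=\sup_x\sum_j\phi_j(x)^2\ge N$.

The comparison theorem of~\cite{bbg} and~\cite[Chapter~V]{berard} states the following. If $\Ric\ge\kappa(d-1)g$, then the heat kernel $p_t(x,x)$ with respect to normalized volume is at most the heat trace of the round $d$-sphere of curvature $\kappa$. That sphere has eigenvalues $\kappa j(j+d-1)\ge\kappa jd$, with multiplicities at most $\binom{j+d}d$. Hence
\[
S\le e^{t\lambda}\big(1-e^{-\kappa td}\big)^{-(d+1)}.
\]
Choosing $e^{-\kappa td}=1/(d+2)$ gives $S\le e(d+2)^K$.

\medskip
\emph{Step 2: Sampling pairs of low-frequency functions.}
Let $\delta$ be the supremum, over $p,p'$ in the unit ball of $U$, of the quadratic Wasserstein distance between the laws of $(p,p')$ under $\mu_n$ and under $\mu$. Then $\|p\|_n\le(1+\delta)\|p\|$ for all $p\in U$.

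These laws are supported in $[-\sqrt S,\sqrt S]^2$. Partition this square into $J^2$ equal cells. The preimage of a cell is an intersection of four halfspaces in the variables $\phi_1,\dots,\phi_N$. Such sets form a class of VC dimension at most $CN$. So the largest discrepancy $\zeta$ between $\mu_n$ and $\mu$ on this class satisfies $\E\zeta\le C\sqrt{N/n}$~\cite[Section~8.3]{vershynin}.

Couple the two laws within a common cell whenever possible. This gives $\delta^2\le8S/J^2+8SJ^2\zeta$. With $J=\lceil n^{1/8}\rceil$ we obtain
\begin{equation}\label{eq:delta}
\E\delta\le CSn^{-1/8}.
\end{equation}

\medskip
\emph{Step 3: An energy on the sample.}
Let $P=e^{\tau\Delta}$ be the heat operator, let $\Pi$ be the orthogonal projection onto $U$, and put $A=(1+\delta)^{-1}P\Pi$. On $L^2(\mu)$ we have $\|A\|\le1$ and $\|P-A\|\le e^{-\tau\lambda}+\delta$. Followed by evaluation on the sample, $A$ is also a contraction into $(\R^n,\|\cdot\|_n)$. Let $A^*$ be the adjoint of that map, and define
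\[
\mathcal E(t)=\|t\|_n^2-\|A^*t\|^2=\min_{v\in L^2(\mu)}\big\{\|t\|_n^2-2\langle t,Av\rangle_n+\|v\|^2\big\}.
\]
This is a nonnegative quadratic form. The contraction $A^*$ vanishes on the vectors orthogonal to $U$ in $\R^n$, so $\mathcal E(t)\ge\min_{p\in U}\|t-p\|_n^2$.

Put $\beta=2\delta+e^{-\tau\lambda}$. We claim that, for every $1$-Lipschitz $\psi:\R\to\R$ with $\psi(0)=0$,
\begin{equation}\label{eq:markov}
\mathcal E(\psi(t))\le\mathcal E(t)+4\beta\|t\|_n^2 .
\end{equation}
Fix the sample and let $v=A^*t$, so that $\|\psi(v)\|\le\|v\|\le\|t\|_n$. By the definition of $\delta$, we can couple a uniform index $i$ with a point $Y\sim\mu$ so that the values of the pair $(Av,A\psi(v))$ at $X_i$ and at $Y$ are within $\delta\|t\|_n$ in $L^2$. Given $(i,Y)$, draw $Z$ from the heat kernel at time $\tau$ started at $Y$. Then $Z\sim\mu$ and $\E[t_iv(Z)]=\E[t_i(Pv)(Y)]$, and likewise for $\psi(t)$ and $\psi(v)$. Therefore
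\[
\big|\E[t_iv(Z)]-\langle t,Av\rangle_n\big|\le\beta\|t\|_n^2,\qquad
\big|\E[\psi(t_i)\psi(v(Z))]-\langle\psi(t),A\psi(v)\rangle_n\big|\le\beta\|t\|_n^2 .
\]
Using $\psi(v)$ as a competitor in the minimum, we get
\begin{align*}
\mathcal E(\psi(t))&\le\E\big(\psi(t_i)-\psi(v(Z))\big)^2+2\beta\|t\|_n^2\\
&\le\E\big(t_i-v(Z)\big)^2+2\beta\|t\|_n^2\le\mathcal E(t)+4\beta\|t\|_n^2 .
\end{align*}
This proves~\eqref{eq:markov}.

\medskip
\emph{Step 4: Propagation through the network.}
Extend $\mathcal E$ to vector-valued functions by summing over coordinates. Linear contractions do not increase it, since it is a nonnegative quadratic form.

Subtract from every neuron its value at the input $0$. The network becomes free of biases, and each neuron has a $1$-Lipschitz activation that vanishes at $0$. All of its hidden vectors on the sample have norm at most one. Applying~\eqref{eq:markov} to every neuron gives, for all $f\in\mathcal F_L$,
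\[
\mathcal E\big(f\circ\iota-f(0)\big)\le\mathcal E(\iota)+4L\beta .
\]

To bound $\mathcal E(\iota)$, use each coordinate $\iota_a$ as its own competitor. Since $A=P\Pi-\delta A$ and $\sum_a\langle\iota_a,A\iota_a\rangle_n\le1$,
\[
\mathcal E(\iota)\le\sum_a\big(\|\iota_a\|_n^2-2\langle\iota_a,P\Pi\iota_a\rangle_n+\|\iota_a\|^2\big)+2\delta .
\]
Take expectations over the sample, and use $1-e^{-\tau s}\le\tau s$ and $\sum_a|\nabla\iota_a|^2\le d$. This gives
\[
\E\,\mathcal E(\iota)\le2\sum_a\langle\iota_a,(I-P\Pi)\iota_a\rangle+2\E\delta\le2\tau d+2\E\beta .
\]

\medskip
\emph{Step 5: Final bound.}
On the sample, split $f\circ\iota$ into the constant $f(0)$, the projection of $f\circ\iota-f(0)$ onto $U$, and the remainder. The projection has norm at most one and lies in a space of dimension at most $N$. The squared norm of the remainder is at most its bound from Step 4. Hence
\[
\Rad_n\le\frac{2+\sqrt N}{\sqrt n}+\sqrt{2\tau d+6L\,\E\beta}.
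\]
Take $\tau=\varepsilon^2/(32d)$ and $K=C\log(2L/\varepsilon)/(\kappa\varepsilon^2)$, so that $Le^{-\tau\lambda}\le\varepsilon^2/100$. By Step 1 and~\eqref{eq:delta}, the condition $n\ge d^{CK}$ ensures that $L\,\E\delta\le\varepsilon^2/100$ and $(2+\sqrt N)/\sqrt n\le\varepsilon/2$. The square root is then at most $\varepsilon/2$. \qed

\paragraph{Remarks.}
\begin{enumerate}
\item The proofs of Proposition~\ref{prop:shallow} and Theorem~\ref{thm:positive} allow an arbitrary $1$-Lipschitz activation at each neuron.
\item The lower bounds also hold for the MaxMin networks of~\cite{anil}, since sorting the pair $(t,0)$ computes $t_+$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{anil} C.~Anil, J.~Lucas and R.~Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.

\bibitem{bft} P.~L.~Bartlett, D.~J.~Foster and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017.

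\bibitem{berard} P.~B\'erard. \emph{Spectral Geometry: Direct and Inverse Problems}. Lecture Notes in Mathematics 1207, Springer, 1986.

\bibitem{bbg} P.~B\'erard, G.~Besson and S.~Gallot. Sur une in\'egalit\'e isop\'erim\'etrique qui g\'en\'eralise celle de Paul L\'evy--Gromov. \emph{Inventiones Mathematicae} 80, 1985.

\bibitem{bs} S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.

\bibitem{dg} A.~Daniely and E.~Granot. Generalization bounds for neural networks via approximate description length. \emph{NeurIPS}, 2019.

\bibitem{depth} \emph{Depth bounds for 1-Lipschitz neural networks}. Preprint, arXiv:2612.49038.

\bibitem{dkss} Z.~Dvir, S.~Kopparty, S.~Saraf and M.~Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. \emph{SIAM Journal on Computing} 42, 2013.

\bibitem{forney} G.~D.~Forney. \emph{Concatenated Codes}. MIT Press, 1966.

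\bibitem{grs} N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.

\bibitem{goujon} A.~Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

\bibitem{hhh} L.~Hambardzumyan, H.~Hatami and P.~Hatami. Dimension-free bounds and structural results in communication complexity. \emph{Israel Journal of Mathematics} 253, 2023.

\bibitem{ksy} S.~Kopparty, S.~Saraf and S.~Yekhanin. High-rate codes with sublinear-time decoding. \emph{Journal of the ACM} 61, 2014.

\bibitem{miyato} T.~Miyato, T.~Kataoka, M.~Koyama and Y.~Yoshida. Spectral normalization for generative adversarial networks. \emph{ICLR}, 2018.

\bibitem{murari} D.~Murari, T.~Furuya and C.-B.~Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

\bibitem{sarkar} K.~Sarkar. Learning beyond Euclid: curvature-adaptive generalization for neural networks on manifolds. arXiv:2507.02999, 2025.

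\bibitem{shamir} O.~Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

\bibitem{vss} G.~Vardi, O.~Shamir and N.~Srebro. The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}, 2022.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{wy} D.~Woodruff and S.~Yekhanin. A geometric approach to information-theoretic private information retrieval. \emph{SIAM Journal on Computing} 37, 2007.

\bibitem{yannakakis} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43, 1991.

\end{thebibliography}

\end{document}
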